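# ON THE MINIMUM SAMPLE SIZE IN SEQUENTIAL SAMPLING RULES FOR STOCHASTIC RECURSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider fixed-step stochastic recursions for finding the zero of a function that satisfies a secant and a growth condition. At each iterate, sampling stops when the estimated standard error is small relative to the function value. Such rules are protected by a forced minimum sample size $\gamma_k$, and their convergence theory asks that $\sum_k1/\gamma_k<\infty$. We determine how far this requirement can be lowered when the noise has a bounded $p$th moment and a law that may vary with the iterate. For the idealized rule that uses the true function value, and $p=2$, the worst-case threshold for almost sure convergence is $\gamma_k=\exp(2\sqrt{\Lambda\log k})$, with an explicit constant $\Lambda$. For the implementable rule that uses the sample mean with tolerance $\alpha$, and any $p>1$, the threshold is a power of $k$ with exponent $1/((p-1)\lceil1/\alpha\rceil)$. Finally, let the idealized rule add $m^{-(1+\delta)}$ to the squared standard error of $m$ observations, with $p>2$, small $\alpha$ and polynomially bounded $\gamma_k$. The worst-case expected effort to reach accuracy $\epsilon$ is then $O(\epsilon^{-2})$ if $\delta<1-2/p$, and polynomially larger if $\delta>1-2/p$.

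## 1 INTRODUCTION AND MOTIVATION

We study the search for a zero $\theta^*$ of a function $h:\mathbb R^d\to\mathbb R^d$ that is observed through a stochastic simulation. In simulation optimization, $h$ is the gradient of the objective. A common method is the sampling-controlled stochastic recursion

$$\theta_{k+1}=\theta_k-\frac1\beta\,\tilde h_{M_k}(\theta_k),\tag{SCSR}$$

where $\tilde h_m(\theta)$ averages $m$ fresh observations at $\theta$. Pasupathy et al. (2018) characterize the efficient deterministic sample sizes. Byrd et al. (2012) and Pasupathy and Schmeiser (2010) propose letting the data choose them.

Hashemi, Ghosh, and Pasupathy (2014), henceforth HGP, analyze fully sequential choices. With $\hat\sigma_m^2$ denoting the trace of the sample covariance matrix, the rules of interest are

$$M_k=\inf\{m\ge\gamma_k:\ \hat\sigma_m^2/m<\alpha\|h(\theta_k)\|^2\},\tag{O}$$

$$M_k=\inf\{m\ge\gamma_k:\ \hat\sigma_m^2/m+m^{-(1+\delta)}<\alpha\|h(\theta_k)\|^2\},\tag{G}$$

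$$M_k=\inf\{m\ge\gamma_k:\ \hat\sigma_m^2/m<\alpha\|\tilde h_m(\theta_k)\|^2\}.\tag{P}$$

The *oracle* rule (O) and its *guarded* version (G) are idealized, since they use $h(\theta_k)$. The *plug-in* rule (P) can be implemented. We call $\{\gamma_k\}$ the *escort sequence*.

Theorem 2 of HGP asserts convergence and efficiency when $\sum_k1/\gamma_k<\infty$. It covers (O) with normal observations, and (G) with eight moments and $\delta<1/4$. (We read the $\hat\sigma_m$ in their condition (C2) as $\hat\sigma_m^2$.) HGP leave open the analysis of rules in which $h(\theta_k)$ is estimated.

Later work retains some form of forced sampling. The trust-region method of Shashaani, Hashemi, and Pasupathy (2018) uses a superlinear escort sequence. Ha, Shashaani, and Pasupathy (2024) use a slowly varying inflation factor, together with a floor on the variance estimate and Bernstein-type tail bounds. Jastrzębski (2026) shows that a test on the current sample cannot by itself guarantee a relative variance bound, and therefore sets sample sizes from past batches. These results do not say how much forced sampling the rules above need.

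There is a simple benchmark. If the noise has a bounded $p$th moment, then $\sum_k\gamma_k^{1-p}<\infty$ ensures convergence for *any* sample sizes $M_k\ge\gamma_k$. This follows from tail bounds of the kind in Baum and Katz (1965). For $p=2$ it is HGP's condition, and it makes no use of the test.

Can the test replace some of the forced sampling? A large observation moves the sample mean, but it also inflates the sample variance and so prolongs sampling. To pass the test with an error of $\sqrt r$ standard errors, a sample must contain about $r$ large observations. Counting these observations gives sharp answers.

**Remark 1** Several ingredients are classical. The effect of a few dominant terms on Student's statistic goes back to Logan et al. (1973). Lemma 3.1 combines truncation in the manner of Fuk and Nagaev (1971) with the iteration of Hoffmann-Jørgensen (1974). Hiding a mean in an unobserved rare event is the device of Bahadur and Savage (1956). An integer count of large jumps also governs exit times of clipped heavy-tailed recursions (Wang, Oh, and Rhee 2022; Wang and Rhee 2026). For bounded noise, a guard with $\delta=1$ corresponds to the range term in empirical Bernstein stopping (Mnih, Szepesvári, and Audibert 2008).

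### 1.1 Contributions

All results assume HGP's conditions on $h$ and a uniform bound on the $p$th moment of the noise.

1. For (O) and $1<p\le2$, we find the worst-case almost sure envelope of the error, including its constant. Under finite variance, the escort sequence can be lowered to $\exp(A\sqrt{\log k})$ if $A>2\sqrt\Lambda$. If $A<2\sqrt\Lambda$, the iterates can be unbounded. For $p>2$ the threshold is still $\exp(\Theta(\sqrt{\log k}))$.

2. For (P), every $p>1$ and every $\alpha>0$, the critical exponent of a polynomial escort sequence is $1/((p-1)\lceil1/\alpha\rceil)$. This improves the benchmark by the factor $\lceil1/\alpha\rceil$. It also shows that estimating $h(\theta_k)$ raises the threshold from subpolynomial to polynomial.

3. For (G), with small $\alpha$ and a polynomially bounded escort sequence, the critical guard exponent for the canonical effort $O(\epsilon^{-2})$ is $1-2/p$. With eight moments this is $3/4$. We measure efficiency by the expected effort to reach a given accuracy, whereas HGP compare effort and error at a fixed iteration.

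## 2 NOTATION AND BASICS

We write $z_k=\theta_k-\theta^*$, and $\mathscr F_k$ for the history before sampling at $\theta_k$. The starting point is deterministic. The letters $c,C$ denote positive constants that may change between occurrences and do not depend on $k$ or $\epsilon$.

**Assumption 2.1** The function $h$ is measurable, and for some $0<l_0\le l_1$ and all $\theta\in\mathbb R^d$,
$$(\theta-\theta^*)^Th(\theta)\ge l_0\|\theta-\theta^*\|^2,\qquad\|h(\theta)\|\le l_1\|\theta-\theta^*\|.$$
Moreover $\beta>l_1^2/(2l_0)$, and we exclude the case $l_0=l_1=\beta$.

It follows that
$$\|z_k-h(\theta_k)/\beta\|\le\rho\|z_k\|,\qquad\rho:=(1-2l_0/\beta+l_1^2/\beta^2)^{1/2}\in(0,1).\tag{1}$$

**Assumption 2.2** Given $\mathscr F_k$, the observations at $\theta_k$ are $h(\theta_k)+\xi_i$, where the $\xi_i$ are i.i.d. with a law that depends measurably on $\theta_k$. For constants $p>1$ and $\sigma>0$, each of these laws satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^p\le\sigma^p$.

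**Definition 1** A *$p$-problem* is a function and a family of noise laws satisfying both assumptions. An *escort sequence* is a nondecreasing sequence of integers $\gamma_k\ge2$ that tends to infinity.

Let $\bar\xi_m=m^{-1}\sum_{i\le m}\xi_i$, so that $\hat\sigma_m^2=(m-1)^{-1}\sum_{i\le m}\|\xi_i-\bar\xi_m\|^2$. Since $\hat\sigma_m^2/m\to0$ a.s., each rule stops a.s. when $\theta_k\ne\theta^*$. If a rule never stops at $\theta_k=\theta^*$, all later iterates are set to $\theta^*$.

Throughout, $s=\min(p,2)$ and
$$u_k=\gamma_k^{-(1-1/p)},\qquad b=\frac{\sqrt\alpha\,l_1}{\beta},\qquad\Lambda=\max_{r=1,2,\dots}\frac{\log(\rho+b\sqrt r)}{r}.$$
The maximum exists and is positive, because its terms are eventually positive and tend to zero.

**Definition 2** Let $k_\epsilon=\inf\{k:\|z_k\|\le\epsilon\}$. The *worst-case effort* $\mathcal C(\epsilon)$ is the supremum of $\mathbb E\sum_{k<k_\epsilon}M_k$ over $p$-problems of any dimension with given $l_0,l_1,\sigma$, and over starting points with $\|z_1\|\le1$.

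We use three standard facts.

- **(F1)** If $E_k\in\mathscr F_{k+1}$, then a.s. $E_k$ occurs infinitely often exactly when $\sum_k\mathbb P(E_k\mid\mathscr F_k)=\infty$. This is Lévy's form of the Borel–Cantelli lemma.
- **(F2)** For independent centered real variables, $\mathbb E|\sum U_i|^s\le2\sum\mathbb E|U_i|^s$ (von Bahr and Esseen 1965).
- **(F3)** For centered i.i.d. vectors, $\mathbb E\sup_{m\ge n}\|\bar\xi_m\|^2\le4\mathbb E\|\xi\|^2/n$. For a U-statistic $T_m$ with a symmetric kernel $\phi$ of two arguments, $\mathbb P(\sup_{m\ge n}|T_m-\mathbb E\phi|\ge x)\le2\mathbb E\phi^2/(nx^2)$. Both follow from Doob's inequalities for reverse martingales, the second with Hoeffding's (1948) variance bound.

## 3 MAIN RESULTS

We begin with the oracle rule. A step driven by $r$ large observations can multiply the error by about $\rho+b\sqrt r$. The constant $\Lambda$ is thus the largest logarithmic growth per large observation.

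**Theorem 1** Let $\alpha>0$.

(i) Let $1<p\le2$, and let the escort sequence satisfy $\gamma_k/\log k\to\infty$ and $\gamma_{k+1}/\gamma_k\to1$. Suppose that for all large $k$ the sample sizes satisfy $M_k\ge\gamma_k$ and $\hat\sigma_{M_k}^2/M_k<\alpha\|h(\theta_k)\|^2$, as they do under (O) and (G). Then on every $p$-problem,
$$\limsup_{k\to\infty}\frac{\log(\|z_k\|/u_k)}{\sqrt{\log k}}\le\sqrt{2\Lambda/p}\quad\text{a.s.}\tag{2}$$

(ii) For every $p>1$ there is a $p$-problem in $\mathbb R^2$, with linear $h$, that has the following property. Under (O), for every polynomially bounded escort sequence and every $\theta_1\neq\theta^*$, the left side of (2) is a.s. at least $\sqrt{2\Lambda/p}$.

The proof rests on the following lemma, which is also used for the plug-in rule.

**Lemma 3.1** Let $\xi_i$ be i.i.d. and centered, with $\mathbb E\|\xi\|^p\le\sigma^p$. For integers $n\ge2$, $0\le r\le n/2$, $j\ge1$, and for $t>0$,
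$$\mathbb P\left(\exists m\ge n:\ \|\bar\xi_m\|>\sqrt{\frac{rn}{n-r}}\,\frac{\hat\sigma_m}{\sqrt m}+8jt\right)\le\frac{1}{1-2^{1-s}}\left[\Big(\frac{2\sigma^p}{n^{p-1}t^p}\Big)^{r+1}+\Big(\frac{2\sigma^s}{n^{s-1}t^s}\Big)^{j}\right].$$

*Proof.* Consider $N\le m<2N$, where $N$ is one of $n,2n,4n,\dots$. Put $y=tN$ and $\pi=2N\sigma^s/y^s$. We bound the probability for this range by $(2N\sigma^p/y^p)^{r+1}+\pi^j$. Summing over $N$ then gives the lemma. We may assume $\pi<1$.

Call $\xi_i$ *large* if $\|\xi_i\|>y$. The probability of more than $r$ large terms among the first $2N$ is at most $(2N\sigma^p/y^p)^{r+1}$.

Let $\xi_i'=\xi_i\mathbf 1\{\|\xi_i\|\le y\}$. Then $2N\|\mathbb E\xi'\|\le\pi y\le y$ and $\mathbb E\|\xi'\|^2\le\sigma^sy^{2-s}$. The walk $T_m=\sum_{i\le m}(\xi_i'-\mathbb E\xi')$ has increments of norm at most $2y$. By Kolmogorov's inequality, it moves farther than $y$ within $2N$ steps with probability at most $\pi$.

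Restart the walk each time it has moved farther than $y$ from its previous restart point. The strong Markov property gives $\mathbb P(\max_{m\le2N}\|T_m\|>3jy)\le\pi^j$. Outside this event, $\|\sum_{i\le m}\xi'_i\|\le4jy$ for all $m\le2N$.

Suppose that neither exceptional event occurs. Let $r'\le r$ of the first $m$ terms be large, and let $\bar\xi^{\,\circ}$ be the mean of the others. Then $\|\bar\xi^{\,\circ}\|\le4jy/(m-r)\le8jt$. The total sum of squares $(m-1)\hat\sigma_m^2$ is at least the sum of squares between the two groups, which gives
$$\|\bar\xi_m-\bar\xi^{\,\circ}\|^2\le\frac{r'(m-1)}{m-r'}\,\frac{\hat\sigma_m^2}{m}\le\frac{rn}{n-r}\,\frac{\hat\sigma_m^2}{m}.\qquad\square$$

*Proof of Theorem 1(i).* Fix a small $\eta>0$ and define
$$X_k=\max\{\log(\|z_k\|/u_k),\ \eta\sqrt{\log k}\},\qquad\lambda_r=\log\big((1+\eta)(\rho+b\sqrt r)+\eta\big).$$
For small $\eta$ we have $\lambda_0<0$. Also $\Lambda_\eta:=\max_{r\ge1}\lambda_r/r$ tends to $\Lambda$ as $\eta\to0$. Let $N_k$ be the least $r\ge0$ for which $\log(\|z_{k+1}\|/u_{k+1})\le X_k+\lambda_r$. The estimates below hold for all $k$ beyond a deterministic index.

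For $0\le r\le\log k$, apply Lemma 3.1 with $n=\gamma_k$, $j=r+1$ and $8jt=\eta\beta u_ke^{X_k}/2$. Outside an event of conditional probability at most $(C(r+1)^pe^{-pX_k})^{r+1}$, inequality (1) and the test give
$$\|z_{k+1}\|\le\Big(\rho+b\sqrt{\frac{r\gamma_k}{\gamma_k-r}}+\frac\eta2\Big)u_ke^{X_k}.$$
Since $\gamma_k/\log k\to\infty$ and $u_k/u_{k+1}\to1$, this implies $N_k\le r$. Since $X_k\ge\eta\sqrt{\log k}$, we conclude that
$$\mathbb P(N_k\ge r\mid\mathscr F_k)\le e^{-(1-\eta)prX_k},\qquad1\le r\le\lfloor\log k\rfloor+1.\tag{3}$$
In particular, a.s. $N_k\le\log k$ for all large $k$.

Set $\kappa=(1-3\eta)p/\Lambda_\eta$, $\Phi_k=\exp(\kappa X_k^2/2)$ and $v_k=k^{\kappa\eta^2/2}$. On $\{N_k=r\}$,
$$\Phi_{k+1}\le v_{k+1}+\exp\big(\kappa(X_k+\lambda_r)^2/2\big).$$
For $r=0$ the last term is at most $\Phi_k/4$. For $1\le r\le\log k$ we have $\lambda_r\le\Lambda_\eta r$ and $|\lambda_r|=O(\log\log k)=o(X_k)$, so that term is at most $\Phi_ke^{(1-2\eta)prX_k}$. By (3),
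$$\mathbb E[\Phi_{k+1}\mathbf 1\{N_k\le\log k\}\mid\mathscr F_k]\le v_{k+1}+\Phi_k\Big(\frac14+\sum_{r\ge1}e^{-\eta prX_k}\Big)\le v_{k+1}+\frac{\Phi_k}2.$$

Fix a large $k_0$, and let $\Omega_k=\{N_i\le\log i\text{ for }k_0\le i<k\}$. Iterating the last bound gives $\mathbb E[\Phi_k\mathbf 1_{\Omega_k}\mid\mathscr F_{k_0}]\le\Phi_{k_0}+2v_k$. By Markov's inequality and the Borel–Cantelli lemma, $\Phi_k\le k^{1+\eta}v_k$ eventually, a.s. on $\bigcap_k\Omega_k$. The probability of this intersection tends to one as $k_0\to\infty$. Hence
$$\limsup_k X_k^2/\log k\le2(1+\eta)/\kappa+\eta^2\quad\text{a.s.}$$
Letting $\eta\to0$ proves (2). $\square$

*Proof of Theorem 1(ii).* We construct noise with two components. One keeps the error from falling far below $u_k$. The other occasionally drives it upward through a long run of steps.

*The problem.* Let $\theta^*=0$ and $h(\theta)=l_1R\theta$, where $R$ is the rotation of the plane by $\arccos(l_0/l_1)$. Assumption 2.1 and (1) hold with equality. For $\theta\neq0$, let $e$ be the unit vector along $\theta-h(\theta)/\beta$, and let $e^\perp$ be its rotation by a right angle. Take noise of the form $\xi=-\beta(Ue+Ve^\perp)$. With $Z_k=\|\theta_k\|$, and bars denoting sample means,
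$$Z_{k+1}^2=(\rho Z_k+\bar U)^2+\bar V^2.\tag{4}$$
The test in (O) becomes $\hat\sigma_m^2/(\beta^2m)<b^2Z_k^2$.

At a point of norm $Z>0$, put
$$\zeta=\min(Z,1),\qquad q=\tfrac12\zeta^{p/(p-1)},\qquad w_0=K\zeta^{-1/(p-1)}.$$
Let $V$ equal $2\zeta$ with probability $1-q$, and $-2\zeta(1-q)/q$ otherwise. Independently, let $W$ have density $w^{-p-1}(\log w)^{-2}$ on $[w_0,\infty)$, with its remaining mass at zero. Put $U=W-\mathbb EW$. At the origin, which will never be visited, let the noise be zero.

For a sufficiently large constant $K\ge3$, integration gives $\mathbb P(W\ne0)\le q$, $\mathbb EW\le\rho\zeta/2$ and $\mathbb EW^p\le1$. It follows that
$$\mathbb E\|(U,V)\|^{\nu}\le C\zeta^{(p-\nu)/(p-1)}\quad\text{for }\nu\in\{s,p\}.\tag{5}$$
Taking $\nu=p$ shows that this is a $p$-problem.

Now let $X_k=\log(Z_k/u_k)$ and $Q_k=\gamma_kZ_k^{p/(p-1)}=e^{pX_k/(p-1)}$. Since $U\ge-\rho Z_k/2$, equation (4) gives $Z_{k+1}\ge\rho Z_k/2$. As $u_k$ is nonincreasing, we always have $X_{k+1}\ge X_k+\log(\rho/2)$.

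*Quiet steps.* Suppose $Z_k\le1$. With probability at least $(1-q)^{2\gamma_k}\ge e^{-2Q_k}$, the first $\gamma_k$ observations all have $W=0$ and $V=2Z_k$. The sample variance is then zero, the rule stops, and $Z_{k+1}\ge2Z_k$. Therefore
$$\mathbb P(X_{k+1}\ge X_k+\log2\mid\mathscr F_k)\ge e^{-2Q_k}\quad\text{when }Z_k\le1.\tag{6}$$

Choose $x_1\ge0$ so that $X_k\le-x_1$ implies $2Q_k\le\rho/8$. On that event,
$$\mathbb E[e^{-X_{k+1}}\mid\mathscr F_k]\le\Big(\frac12+\frac\rho8\cdot\frac2\rho\Big)e^{-X_k}=\frac34e^{-X_k}.$$
Off that event, $e^{-X_{k+1}}\le2e^{x_1}/\rho$. Thus $\sup_k\mathbb Ee^{-X_k}<\infty$, and
$$X_k\ge-2\log k\quad\text{for all large }k,\text{ a.s.}\tag{7}$$

*Steps with $r$ large observations.* Let $r$ attain the maximum defining $\Lambda$, and fix $0<\lambda<r\Lambda$. We claim that there is $x_0>0$ such that, for large $k$,
$$\mathbb P(X_{k+1}\ge X_k+\lambda\mid\mathscr F_k)\ge\frac{c\,e^{-prX_k}}{\log^{2r}(\gamma_kZ_k)}\quad\text{when }X_k\ge x_0.\tag{8}$$

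Write $m=\gamma_k$ and $J=bmZ_k/\sqrt r$, and fix a small $\eta\in(0,1/4)$. For each $r$-element set $I\subset\{1,\dots,m\}$, let $E_I$ be the event that

- $(1-2\eta)J\le W_i\le(1-\eta)J$ and $V_i=2\zeta$ for every $i\in I$;
- the other $m-r$ observations satisfy $\sum\|(U_i,V_i)\|^2\le\eta^2J^2$ and $|\sum U_i|\le\eta J$.

These events are disjoint for large $m$. Since $J/w_0\ge c\min(Q_k,m)$, the interval for $W_i$ lies above $w_0$ when $x_0$ and $k$ are large.

By (5), (F2) and the subadditivity of $x\mapsto x^{s/2}$, the second requirement fails with probability at most
$$Cm\zeta^{(p-s)/(p-1)}J^{-s}\le CQ_k^{1-s}.$$
This is below $1/2$ for large $x_0$. Hence $\bigcup_IE_I$ has probability at least $\frac12\binom mr(cJ^{-p}\log^{-2}J)^r$, which is at least the right side of (8) for a suitable $c$.

On $E_I$, for large $m$,
$$(m-1)\hat\sigma_m^2/\beta^2\le r(1-\eta)^2J^2+4rZ_k^2+\eta^2J^2<rJ^2(1-1/m)=b^2Z_k^2m(m-1).$$
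So the rule stops at $m$. Moreover $\bar U\ge(1-4\eta)rJ/m=(1-4\eta)b\sqrt r\,Z_k$. For small $\eta$, equation (4) now gives $Z_{k+1}\ge e^\lambda Z_k$. This proves (8).

*The ascent.* Fix $\mu>0$ with $\vartheta:=pr\mu^2/(2\lambda)<1$. Let $k$ be large, put $x^*=\mu\sqrt{\log k}$, and suppose $X_k\ge-2\log k$. Require the increase in (6) while $X<x_0$, and then the increase in (8) while $X<x^*$. This takes $O(\log k)$ steps.

Along any such path, the heights in the first stage are spaced by at least $\log2$. The corresponding values of $Q$ therefore have a bounded sum, and the bounds in (6) have product at least $c$.

The second stage has at most $x^*/\lambda+1$ steps. Its heights are below $x^*$ and spaced by at least $\lambda$, so they sum to at most $x^{*2}/(2\lambda)+x^*$. Also $\log(\gamma Z)=O(\log k)$ throughout, because the escort sequence is polynomially bounded. Thus the bounds in (8) have product at least $k^{-\vartheta-o(1)}$.

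Both estimates are uniform over paths. By backward induction, the conditional probability of reaching $x^*$ within $O(\log k)$ steps is at least $k^{-\vartheta-o(1)}$.

Divide time into consecutive windows, a window starting at $k$ having length $\lceil\log^2k\rceil$. Since $\vartheta<1$, the bounds just obtained have an infinite sum over windows. By (7) and (F1), $\limsup X_k/\sqrt{\log k}\ge\mu$ a.s. Let $\lambda\uparrow r\Lambda$ and $\mu\uparrow\sqrt{2\Lambda/p}$. $\square$

**Corollary 2** Put $A_p=\sqrt{2p\Lambda}/(p-1)$, and consider rule (O) with $p>1$.

(i) If $\liminf\log\gamma_k/\sqrt{\log k}>A_{\min(p,2)}$, then $\theta_k\to\theta^*$ a.s. on every $p$-problem.

(ii) If $\limsup\log\gamma_k/\sqrt{\log k}<A_p$, then the iterates are a.s. unbounded on some $p$-problem.

*Proof.* For (i), apply Theorem 1(i) with moment order $\min(p,2)$ and the eventually smaller escort sequence $\lceil e^{A\sqrt{\log k}}\rceil$, where $A$ lies strictly between the two sides of the hypothesis. Part (ii) follows from Theorem 1(ii). $\square$

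For example, if $l_0=l_1=\beta/2$ and $\alpha=1/4$, the maximum defining $\Lambda$ occurs at $r=12$, and $A_2=2\sqrt\Lambda\approx0.32$.

Under (O), the error can grow only gradually, because the target on the right side of the test is not affected by the sample. Under (P), large observations raise both sides of the test, and a fixed number of them can pass it whatever their size.

**Theorem 3** Consider rule (P) with $p>1$ and $\alpha>0$, and let $r=\lceil1/\alpha\rceil$.

(i) If $\sum_k\gamma_k^{-r(p-1)}<\infty$, then $\theta_k\to\theta^*$ a.s. on every $p$-problem.

(ii) There is a one-dimensional $p$-problem, with linear $h$ and a symmetric noise law that does not depend on $\theta$, that has the following property. If $\gamma_k=O(k^a)$ with $a<1/(r(p-1))$, then the iterates are a.s. unbounded for all but countably many starting points.

*Proof of Theorem 3(i).* Fix $x>0$ and $\omega$ with $\sqrt{(r-1)\alpha}<\omega<1$. Apply Lemma 3.1 with $r-1$ in place of $r$, with $j\ge r(p-1)/(s-1)$, and with $8jt=x$. For large $k$, outside an event of conditional probability $O(\gamma_k^{-r(p-1)})$,
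$$\|\bar\xi_{M_k}\|\le\omega\|\tilde h_{M_k}\|+x\le\omega\|h(\theta_k)\|+\omega\|\bar\xi_{M_k}\|+x.$$
These probabilities are summable. Hence there is $G\ge1$, independent of $x$, such that a.s.
$$\|z_{k+1}\|\le G(\|z_k\|+x)\quad\text{for all large }k.\tag{9}$$

Call step $k$ *bad* if $\sup_{m\ge\gamma_k}\|\bar\xi_m\|>x$. Lemma 3.1, with zero in place of $r$, bounds the conditional probability of a bad step by $C\gamma_k^{1-p}$. Every other step satisfies $\|z_{k+1}\|\le\rho\|z_k\|+x/\beta$.

Choose $T\ge r$ with $G^{r-1}\rho^{T-r+1}\le1/2$. The probability of at least $r$ bad steps among $k,\dots,k+T-1$ is at most $\binom Tr(C\gamma_k^{1-p})^r$, which is summable. Eventually, therefore, every such window contains at most $r-1$ bad steps. Using (9) for those steps gives
$$\|z_{k+T}\|\le\tfrac12\|z_k\|+C'x,$$
with $C'$ independent of $x$. Thus $\limsup\|z_k\|\le2C'x$ a.s. Let $x\to0$. $\square$

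*Proof of Theorem 3(ii).* Take $h(\theta)=l\theta$ with $l\in[l_0,l_1]$ and $l\ne\beta$. Let
$$\mathbb P(\xi=2^i)=\mathbb P(\xi=-2^i)=c_0i^{-2}2^{-pi},\qquad i\ge1,$$
where $c_0$ normalizes the law. The $p$th moment is finite. Noise averages are rational, so the root can be hit from only countably many starting points. We exclude these.

Put $K=4\mathbb E|\xi|$ and fix $x\ge4K$. Write $m=\gamma_k$, and let $J$ be the power of two in $[xm,2xm)$. For an $r$-element set $I\subset\{1,\dots,m\}$, define
$$B=\max_{i\notin I}|\xi_i|,\qquad S=mh(\theta_k)+\sum_{i\notin I}\xi_i,$$
with indices ranging up to $m$. Consider the conditions
$$\sum_{i\notin I}|\xi_i|\le K(m-r),\qquad B\ge4rK,\qquad|S|\ge B.\tag{10}$$
The first has probability at least $3/4$, and the probability of the second tends to one. Given the magnitudes, the third has probability at least $1/2$, because flipping the sign of a largest term changes $S$ by $2B$. So (10) has probability at least $1/4$ for large $k$, uniformly in $\theta_k$.

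Let $E_I$ be the event that (10) holds and $\xi_i=J\operatorname{sgn}S$ for all $i\in I$. These events are disjoint, since $B\le Km<J$. Their union has probability at least
$$\frac14\binom mr\mathbb P(\xi=J)^r\ge c\,m^{-r(p-1)}(\log m)^{-2r}.\tag{11}$$

On $E_I$, split the sum of squares into its parts within and between the two groups. This gives $(m-1)\hat\sigma_m^2\le KmB+r(m-r)(J+K)^2/m$. Since $J\ge4Km$ and $B\ge4rK$,
$$m\hat\sigma_m^2\le2KmB+r(J+K)^2\le rJ^2+\tfrac32JB.$$
On the other hand, $\alpha\ge1/r$ gives
$$\alpha(m\tilde h_m)^2\ge(|S|+rJ)^2/r\ge rJ^2+2JB.$$
The rule therefore stops at $m$, and $|\theta_{k+1}-\theta_k|\ge x/\beta$. The bounds (11) have an infinite sum over $k$, so by (F1) this happens infinitely often a.s. As $x$ can be arbitrarily large, the iterates are unbounded. $\square$

We turn to efficiency. A quiet step pushes the iterate away from the root while the sample variance reports no noise. The guard in (G) is useful when it forces enough sampling to expose this.

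**Theorem 4** Let $p\ge2$, and let the escort sequence be polynomially bounded.

(i) Under (G), if $0<\delta<1-2/p$ and $\rho+4b<1$, then $\mathcal C(\epsilon)=O(\epsilon^{-2})$.

(ii) Under (G) with $\delta>1-2/p$, or under (O), and for any $\alpha>0$, there is $\eta>0$ such that $\mathcal C(\epsilon)\ge\epsilon^{-2-\eta}$ for all small $\epsilon$.

Part (i) needs a bound on the stopped mean that is uniform over noise laws.

**Lemma 3.2** Let $\xi_i$ be as in Lemma 3.1, with $p\ge2$. Let $n\ge2$ and $\tau>0$. If a finite random integer $M\ge n$ satisfies $\hat\sigma_M^2/M\le\tau^2$, then
$$\mathbb E\|\bar\xi_M\|\le4\tau+16\sigma n^{-(1-1/p)}.$$

*Proof.* Put $y=\sigma n^{1/p}$ and $u=y/n$. Split $\xi=\xi'+\xi''$, where $\xi'=\xi\mathbf 1\{\|\xi\|\le y\}$. Then
$$\mathbb P(\|\xi\|>y)\le1/2,\qquad\|\mathbb E\xi'\|\le u,\qquad\mathbb E\|\xi''\|^2\le nu^2.$$
Write $\bar\xi_M$ as the sum of the centered means of $\xi'$ and $\xi''$. By (F3), the latter contributes at most $2u$ to $\mathbb E\|\bar\xi_M\|$.

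We have $\hat\sigma_m^2\ge T_m$, where $T_m$ is the U-statistic with kernel
$$\phi=\tfrac12\|\xi_1-\xi_2\|^2\,\mathbf 1\{\|\xi_1\|\le y,\ \|\xi_2\|\le y\}\le2y^2.$$
Let $v=\mathbb E\|\xi'\|^2$. The mean of $\phi$ is $w=\mathbb P(\|\xi\|\le y)v-\|\mathbb E\xi'\|^2$, so $v\le2w+2u^2$. By (F3), the event $F=\{\inf_{m\ge n}T_m<w/2\}$ satisfies $w\mathbb P(F)\le16nu^2$.

Off $F$, we have $M\ge\max\{n,w/(2\tau^2)\}$. By (F3), the centered mean of $\xi'$ contributes at most $2\sqrt{4\tau^2+u^2}\le4\tau+2u$ there. On $F$, by (F3) and the Cauchy–Schwarz inequality, it contributes at most $2\sqrt{v\mathbb P(F)/n}\le2\sqrt{33}\,u\le12u$. Adding the three contributions proves the lemma. $\square$

*Proof of Theorem 4(i).* All constants in this proof are uniform over the problems in Definition 2. For $z_k\neq0$, let $\tau=\sqrt\alpha\|h(\theta_k)\|$. The guard forces
$$M_k\ge n:=\max\{\gamma_k,\lceil\tau^{-2/(1+\delta)}\rceil\}.$$
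With $\chi=(1-2/p-\delta)/2>0$, we have $n^{-(1-1/p)}\le\tau\gamma_k^{-\chi}$. Lemma 3.2 and (1) give
$$\mathbb E[\|z_{k+1}\|\mid\mathscr F_k]\le(\rho+4b+16\sigma b\gamma_k^{-\chi})\|z_k\|.$$
The factor tends to $\rho+4b<1$. Hence, for some $\rho_1<1$ and all $k,j$,
$$\mathbb E[\|z_{k+j}\|\mid\mathscr F_k]\le C\rho_1^j\|z_k\|.\tag{12}$$

Next let $m\ge\max\{\gamma_k,(2/\tau^2)^{1/(1+\delta)}\}$. If $M_k>m$, then $\hat\sigma_m^2\ge m\tau^2/2$. By Minkowski's inequality, the $L^{p/2}$ norm of $\hat\sigma_m^2$ is at most $2\sigma^2$. Therefore
$$\mathbb P(M_k>m\mid\mathscr F_k)\le\min\{1,(4\sigma^2/(m\tau^2))^{p/2}\}.$$
Summing over $m$, and using $p>2$ and $\tau\ge\sqrt\alpha\,l_0\|z_k\|$, we obtain
$$\mathbb E[M_k\mid\mathscr F_k]\le\gamma_k+C+C\|z_k\|^{-2}.$$

By (12), $\mathbb P(\|z_k\|>\epsilon)\le\min\{1,C\rho_1^k/\epsilon\}$. The terms $\gamma_k+C$ thus contribute at most a power of $\log(1/\epsilon)$ to the expected effort.

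Applying (12) at the first visit to a shell $2^i\epsilon<\|z\|\le2^{i+1}\epsilon$ shows that the expected number of visits to that shell is at most $C$. The terms $\|z_k\|^{-2}$ thus contribute at most $C\sum_{i\ge0}4^{-i}\epsilon^{-2}=O(\epsilon^{-2})$. $\square$

*Proof of Theorem 4(ii).* Treat (O) as the case $\delta=\infty$. Use the planar problem in (4) with $Z_1=1$ and $U=0$, so that $Z_{k+1}\ge\rho Z_k$ always. Given a small $\epsilon$, define $V$ as follows.

- For $Z\in\mathcal T=(\epsilon,\epsilon/\rho]$, let $V=DZ$ with probability $1-q$, and $V=-DZ(1-q)/q$ otherwise. Here $D=\sqrt{\rho^{-2}-\rho^2}$ and $q=K\epsilon^{p/(p-1)}$.
- For $Z\in\mathcal N=(\epsilon/\rho,\epsilon/\rho^2]$, let $V=\pm\sigma/\beta$ with equal probabilities.
- Elsewhere, let $V=0$.

For a large constant $K$ and small $\epsilon$, Assumption 2.2 holds with the given $\sigma$.

Suppose $\gamma_k=O(k^a)$, and put $k^*=\lfloor\epsilon^{-2\eta}\rfloor$. At a visit to $\mathcal T$ with $k\le k^*$, a sample in which every $V$ equals $DZ$ stops after at most
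$$n^*=C(\epsilon^{-2a\eta}+\epsilon^{-2/(1+\delta)})$$
observations. Then $Z_{k+1}=Z_k/\rho\in\mathcal N$. The probability that some visit up to time $k^*$ behaves otherwise is at most $k^*qn^*$. Since $\delta>1-2/p$ means $p/(p-1)>2/(1+\delta)$, this probability tends to zero if $\eta$ is small.

Outside that event, $k_\epsilon>k^*$, because accuracy $\epsilon$ can first be reached only from $\mathcal T$. Also $Z_k\le1+\sigma/\beta$ up to time $k^*$. Above $\mathcal N$ the norm is multiplied by exactly $\rho$ at each step. Thus $\mathcal N$ is visited at least $ck^*/\log(1/\epsilon)$ times before $k_\epsilon$.

A sequence of fair signs has, with positive probability, all its running means from the second onward in $[-1/2,1/2]$. When this happens at a visit to $\mathcal N$, we have $\hat\sigma_m^2\ge3\sigma^2/4$ for all $m\ge2$, and so $M_k\ge c\epsilon^{-2}$. Each visit therefore has conditional expected cost at least $c\epsilon^{-2}$. It follows that
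$$\mathcal C(\epsilon)\ge\frac{c\,\epsilon^{-2-2\eta}}{\log(1/\epsilon)}\ge\epsilon^{-2-\eta}$$
for small $\epsilon$. $\square$

## 4 CONCLUDING REMARKS

Under finite variance, summability of $1/\gamma_k$ makes any sampling rule consistent, but a sample-variance test can do with much less. The threshold falls to $k^{1/\lceil1/\alpha\rceil}$ when the test uses the sample mean, and to $\exp(2\sqrt{\Lambda\log k})$ when it uses the true function value. Efficiency is a separate matter. No polynomial escort sequence gives the oracle rule the canonical worst-case effort, whereas a guard with $\delta<1-2/p$ does so for small $\alpha$.

The results are asymptotic and worst-case. The examples in Theorems 1(ii) and 4(ii) use noise laws that vary with the iterate, and their function $h$ is a gradient only when $l_0=l_1$. The example in Theorem 4(ii) also depends on $\epsilon$ and has singular covariance. We have not decided the behavior exactly at the thresholds, or the sharp constant in Corollary 2 for $p>2$. Nor have we treated the lagged rule displayed as (21) in HGP, whose target uses the previous sample size.
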